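\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\newcommand{\K}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Derivative Formulas for the Projection onto an Orthogonally Invariant Norm Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

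\begin{document}
\maketitle

\begin{center}
\parbox{13.5cm}{\small\textbf{Abstract.}
Zhang, Zhang and Zhang computed the directional derivative of the projection onto the epigraph of a smooth orthogonally invariant norm of symmetric matrices. This paper gives a short proof of their theorem from textbook facts. One change of variables yields the gradient and Hessian of the norm, without perturbation theory for eigenvalues. The derivative of the projection then comes from subtracting the optimality conditions at two nearby points. The Hessian need not be continuous, and the two boundary cases need only first derivatives. The B-subdifferential formulas follow, together with the exact regularity they require.}
\end{center}

\section{Introduction}

Let $\mathbb S^m$ be the Euclidean space of real symmetric matrices of order $m$, with $\ip AB={\rm Tr}(AB)$. Write $\lambda(A)$ for the vector of eigenvalues of $A$ in nonincreasing order and ${\cal O}^m$ for the orthogonal group. By a symmetric gauge function we mean a norm $\psi$ on $\R^m$ that is invariant under permutations of coordinates. It defines an orthogonally invariant norm $N=\psi\circ\lambda$ and a closed convex cone
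$$
\K=\epi N=\{(A,s)\in\cH: N(A)\le s\},\qquad \cH=\mathbb S^m\times\R .
$$
Derivatives of the metric projection $\Pi_\K$ enter the stability analysis of optimization problems constrained by $\K$.

Ding, Sun and Toh (2014) \cite{DST} treated the spectral and nuclear norms, and Ding (2017) \cite{Ding} the Ky Fan norms. For smooth $\psi$, the main theorem of Zhang, Zhang and Zhang (2023) \cite[Theorem 3.1]{ZZZ} gives the directional derivative of $\Pi_\K$ at every point. Their proof quotes the theorems of Lewis (1996) \cite{Lewis} and Lewis and Sendov (2001) \cite{LS} on derivatives of spectral functions. It then applies the implicit function theorem to the Karush--Kuhn--Tucker system, inverts the resulting block operator by a Schur complement and the Sherman--Morrison--Woodbury formula, and treats the boundary of $\K$ by a separate argument.

General theories offer other routes. Zarantonello (1971) \cite{Zar} showed that, at a point of a convex set, the directional derivative of the projection is the projection onto the tangent cone. Holmes (1973) \cite{Holmes}, Fitzpatrick and Phelps (1982) \cite{FP} and Noll (1995) \cite{Noll} related differentiability at exterior points to second-order smoothness of the boundary. For $\K$, that smoothness is again the content of \cite{LS}, which rests on spectral perturbation expansions. One can also pass from vectors to matrices by the spectral operators of Ding, Sun, Sun and Toh (2018) \cite{DSST}, or by the results of Ding, Sarabi and Wang (2026) \cite{DSW}, which use epi-derivatives and second-order expansions of eigenvalues.

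Our proof uses none of these results. It has two steps.
\begin{itemize}
\item We write the matrices near $X$ as $e^W(X+E)e^{-W}$, with $W$ skew-symmetric and $E$ commuting with $X$. The eigenvalues are then exactly those of $X$ plus those of $E$. Thus the Taylor expansions of $\psi$ and $\nabla\psi$ give both the existence and the values of $\nabla N$ and $\nabla^2N$.
\item We subtract the optimality conditions at $z$ and $z+d$. Since $\Pi_\K$ is Lipschitz, this leaves one scalar equation for the increment of the multiplier. Solving it gives the exterior formula, and taking its positive part gives the boundary formula.
\end{itemize}

Both devices have precedents. The coordinates are the standard slice coordinates of a compact group action, and curves of this form appear in Bickel (2011) \cite{Bickel}. Differentiation along rotations was used by \v Silhav\'y (2000) \cite{Sil}, who extended the $C^r$ theory of Ball (1984) \cite{Ball}. It also underlies the short derivations of the Hessian formula by Drusvyatskiy and Kempton (2015) \cite{DK} and Scheuer (2017) \cite{Sch}, which start from a spectral function already known to be $C^2$. The subtraction is the usual way to differentiate a Lipschitz inverse. What we contribute is the resulting complete and elementary proof. It needs no continuity of the Hessian, which the classical implicit function theorem invoked in \cite{ZZZ} does.

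Section 2 differentiates $N$. Section 3 proves the main theorem and deduces the B-subdifferential. The whole proof of the main theorem consists of Lemma \ref{lem:der}, Proposition \ref{prop:proj} and the argument after Theorem \ref{thm:dir}. Section 4 expresses the result through $\psi$ alone and applies it to Schatten norms, and Section 5 concludes.

\section{Preliminaries}

Euclidean norms are written $\|\cdot\|$, identity operators $\cI$, and the entrywise product of matrices $\circ$. As in \cite{ZZZ}, a norm is called (twice) differentiable if it is so at every nonzero point. Besides the inverse function theorem for smooth maps, we use the following textbook facts; see \cite{Rock} for the convex analysis.
\begin{itemize}
\item[(a)] For a nonempty closed convex set $C$, the map $\Pi_C$ is $1$-Lipschitz, and $p=\Pi_C(z)$ if and only if $p\in C$ and $z-p$ is normal to $C$ at $p$. If $C$ is a cone with polar $C^\circ$, then $\Pi_C$ is positively homogeneous and $\Pi_C+\Pi_{C^\circ}=\cI$. The polar of the epigraph of a norm is the negative of the epigraph of the dual norm.
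\item[(b)] If a finite convex function $f$ is differentiable near $x$, then $\nabla f$ is continuous near $x$, and the normal cone to $\epi f$ at $(x,f(x))$ is $\R_+(\nabla f(x),-1)$. The Hessian is self-adjoint and positive semidefinite wherever it exists.
\item[(c)] A doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff).
\end{itemize}

If $B=U\Diag(\lambda(B))U^T$ with $U\in{\cal O}^m$, then $\diag B=(U\circ U)\lambda(B)$, so $\psi(\diag B)\le N(B)$ by (c). Hence $N(B)=\max_{U\in{\cal O}^m}\psi(\diag(U^TBU))$ is indeed a norm. Its dual norm is orthogonally invariant and satisfies $N_*(\Diag a)=\max_{N(B)\le1}\ip a{\diag B}=\psi_*(a)$, where $\psi_*$ is the dual norm of $\psi$. With $\K_*=\epi N_*$, we therefore have
\begin{equation}\label{eq:dual}
N_*=\psi_*\circ\lambda,\qquad \K^\circ=-\K_*,\qquad \Pi_\K(z)=z+\Pi_{\K_*}(-z).
\end{equation}

Where $\psi$ is twice differentiable, let $\cA(x)$ be the matrix with zero diagonal and, for $i\ne j$,
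$$
\cA_{ij}(x)=\begin{cases}
\dfrac{\psi_i'(x)-\psi_j'(x)}{x_i-x_j}&\text{if }x_i\ne x_j,\\[8pt]
\psi''_{ii}(x)-\psi''_{ij}(x)&\text{if }x_i=x_j.
\end{cases}
$$
The formulas in the next lemma are due to \cite{Lewis,LS}.

\begin{lemma}\label{lem:der}
Let $\psi$ be differentiable and $X=U\Diag(x)U^T$, where $U\in{\cal O}^m$ and $x\ne0$ has its entries in any order.
\begin{itemize}
\item[{\rm(i)}] $N$ is differentiable at $X$, and $\nabla N(X)=U\Diag(\nabla\psi(x))U^T$.
\item[{\rm(ii)}] If $\psi$ is twice differentiable at $x$, then $N$ is twice differentiable at $X$, and
\begin{equation}\label{eq:hess}
\nabla^2N(X)[UHU^T]=U\big[\Diag(\nabla^2\psi(x)\diag H)+\cA(x)\circ H\big]U^T,\qquad H\in\mathbb S^m.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
By invariance we may take $U=I$. Put $i$ and $j$ in the same \emph{block} when $x_i=x_j$. For $H\in\mathbb S^m$, let $E$ be its block diagonal part. Let $W_{ij}=H_{ij}/(x_j-x_i)$ between blocks and $W_{ij}=0$ within blocks. Then $W$ is skew-symmetric, $E$ and $W$ are linear in $H$, and $H=E+WX-XW$. Hence the smooth map
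$$
\Phi(H)=e^W(X+E)e^{-W}=X+H+O(\|H\|^2)
$$
is a local diffeomorphism with derivative $\cI$ at $0$. To differentiate a map $f$ at $X$, it thus suffices to differentiate $H\mapsto f(\Phi(H))$ at $0$.

Write $E=Q\Diag(h)Q^T$ with $Q$ orthogonal and block diagonal. Such a $Q$ commutes with every diagonal matrix that is constant on blocks, so
\begin{equation}\label{eq:chart}
\Phi(H)=(e^WQ)\Diag(x+h)(e^WQ)^T,\qquad \|h\|\le\|H\|.
\end{equation}
Taking traces shows that $h$ and $\diag H$ have the same sum over each block. No continuity of $Q$ or $h$ in $H$ will be needed.

(i) Permutations within blocks fix both $x$ and $\psi$, so $g=\nabla\psi(x)$ is constant on blocks. With $\Gamma=\Diag g$, we get
$$
N(\Phi(H))=\psi(x+h)=\psi(x)+\ip gh+o(\|H\|)=N(X)+\ip\Gamma H+o(\|H\|).
$$

(ii) The matrix $J=\nabla^2\psi(x)$ commutes with the same permutations. Hence $J=B+C$, where $B$ is diagonal and constant on blocks, and $C_{ij}$ depends only on the blocks of $i$ and $j$. For $i\ne j$ in one block, $B_{ii}=J_{ii}-J_{ij}=\cA_{ij}(x)$. The vector $Ch=C\diag H$ is constant on blocks, so
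$$
Q\Diag(Jh)Q^T=BE+\Diag(C\diag H)=\Diag(J\diag H)+\cA(x)\circ E.
$$
The definition of $W$ gives $W\Gamma-\Gamma W=\cA(x)\circ(H-E)$. Applying (i) at the point (\ref{eq:chart}), we obtain
\begin{align*}
\nabla N(\Phi(H))&=e^W\big(\Gamma+Q\Diag(Jh)Q^T\big)e^{-W}+o(\|H\|)\\
&=\Gamma+(W\Gamma-\Gamma W)+Q\Diag(Jh)Q^T+o(\|H\|)\\
&=\Gamma+\Diag(J\diag H)+\cA(x)\circ H+o(\|H\|).
\end{align*}
This is (\ref{eq:hess}).
\end{proof}

The next lemma is used only for the B-subdifferential. Its continuity statement is in \cite{LS}, and the mean value argument is standard; compare \cite[Lemma 2.10]{Sch}.

\begin{lemma}\label{lem:cont}
Let $\psi$ be twice differentiable. If $\nabla^2\psi$ is continuous at (respectively, bounded near) $x\ne0$, then $\nabla^2N$ is continuous at (respectively, bounded near) $X=U\Diag(x)U^T$ for every $U\in{\cal O}^m$.
\end{lemma}

\begin{proof}
We first show that $\cA$ inherits the property at $x$. Only entries with $i\ne j$ and $x_i=x_j$ need attention. Let $a=e_i-e_j$. For $y$ near $x$, let $\tilde y=y-(y_i-y_j)a$ be $y$ with these two entries exchanged. By symmetry, $\ip a{\nabla\psi(y)-\nabla\psi(\tilde y)}=2(\psi_i'(y)-\psi_j'(y))$. The mean value theorem gives
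$$
\cA_{ij}(y)=\tfrac12\ip a{\nabla^2\psi(\xi)a}\quad\text{for some }\xi\in[y,\tilde y],
$$
and if $y_i=y_j$ this holds with $\xi=y$. Since $\xi\to x$ as $y\to x$, the claim on $\cA$ follows.

By compactness of ${\cal O}^m$ and a reordering of columns, every sequence tending to $X$ has a subsequence $U_k\Diag(x^k)U_k^T$ with $U_k$ convergent and $x^k\to x$. Now apply (\ref{eq:hess}).
\end{proof}

\section{Variational Analysis of the Projection $\Pi_\K$}

In this section $\psi$ is a differentiable symmetric gauge function, and $z=(A,s)$ with $A=P\Diag(\lambda(A))P^T$ and $P\in{\cal O}^m$. We set $\phi(X,t)=N(X)-t$ and consider the open set
$$
\cD=\cH\setminus(\K\cup\K^\circ)=\{(A,s):-N_*(A)<s<N(A)\}.
$$

\subsection{The Equations for $\Pi_\K(z)$}

Define Lipschitz maps $X(\cdot)$ and $\mu(\cdot)$ on $\cH$ by $\Pi_\K(z)=(X(z),s+\mu(z))$. On the open set where $X(z)\ne0$, the vector
$$
v(z)=\nabla\phi(\Pi_\K(z))=(\nabla N(X(z)),-1)
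$$
is continuous, and facts (a) and (b) give
\begin{equation}\label{eq:kkt}
z=\Pi_\K(z)+\mu(z)v(z),\qquad \mu(z)\ge0\ge\phi(\Pi_\K(z)),\qquad \mu(z)\,\phi(\Pi_\K(z))=0.
\end{equation}
For $z$ in $\cD$ or in $\bdry\K\setminus\{0\}$, the projection is a nonzero boundary point of $\K$, so $X(z)\ne0$ and $\phi(\Pi_\K(z))=0$. In the first case $\mu(z)>0$, and in the second $\mu(z)=0$.

The following reduction to vectors is the one in \cite{ZZZ}; see also \cite{CB}.

\begin{proposition}\label{prop:proj}
For $z\in\cD$, the system
\begin{equation}\label{eq:F}
u+\mu\nabla\psi(u)=\lambda(A),\qquad \psi(u)=s+\mu,\qquad u\ne0,\quad\mu>0
\end{equation}
has exactly one solution. It is $(u(z),\mu(z))$, where $X(z)=P\Diag(u(z))P^T$.
\end{proposition}

\begin{proof}
By (\ref{eq:dual}), the point $(\lambda(A),s)$ lies outside $\epi\psi$ and its polar. So (\ref{eq:kkt}), written for $\epi\psi$, provides a solution. Given any solution, put $X=P\Diag(u)P^T$. Lemma \ref{lem:der}(i) gives $z=(X,N(X))+\mu(\nabla N(X),-1)$. By (a) and (b), $\Pi_\K(z)=(X,s+\mu)$, which determines $u$ and $\mu$.
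\end{proof}

\subsection{Directional Derivative of $\Pi_\K$}

If $z\in\cD$ and $\psi$ is twice differentiable at $u(z)$, Lemma \ref{lem:der}(ii) lets us define the self-adjoint positive definite operators
$$
G(z)=\cI+\mu(z)\nabla^2N(X(z)),\qquad \bar G(z)(H,t)=(G(z)H,t).
$$
The next result is \cite[Theorem 3.1]{ZZZ}, with weaker hypotheses in (iii)--(v). We write $[t]_+=\max\{t,0\}$.

\begin{theorem}\label{thm:dir}
In each case below, $\Pi_\K(z+d)=\Pi_\K(z)+\Pi_\K'(z;d)+o(\|d\|)$ as $d=(d_A,d_s)\to0$.
\begin{itemize}
\item[{\rm(i)}] For $z\in\inte\K$, $\Pi_\K'(z;d)=d$.
\item[{\rm(ii)}] For $z\in\inte\K^\circ$, $\Pi_\K'(z;d)=0$.
\item[{\rm(iii)}] For $z\in\cD$, with $\psi$ twice differentiable at $u(z)$, the map $\Pi_\K$ is differentiable at $z$. Writing $G=G(z)$ and $Y=\nabla N(X(z))$, we have
\begin{equation}\label{eq:ext}
\Pi_\K'(z;d)=(G^{-1}d_A,d_s)-\frac{\ip Y{G^{-1}d_A}-d_s}{1+\ip Y{G^{-1}Y}}\,(G^{-1}Y,-1).
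\end{equation}
\item[{\rm(iv)}] For $z\in\bdry\K\setminus\{0\}$,
$$
\Pi_\K'(z;d)=d-\frac{[\ip{\nabla N(A)}{d_A}-d_s]_+}{1+\|\nabla N(A)\|^2}\,(\nabla N(A),-1).
$$
\item[{\rm(v)}] For $z\in\bdry\K^\circ\setminus\{0\}$, with $\psi_*$ differentiable,
$$
\Pi_\K'(z;d)=\frac{[\ip{\nabla N_*(A)}{d_A}+d_s]_+}{1+\|\nabla N_*(A)\|^2}\,(\nabla N_*(A),1).
$$
\item[{\rm(vi)}] For $z=0$, $\Pi_\K'(z;d)=\Pi_\K(d)$.
\end{itemize}
\end{theorem}

\begin{proof}
The projection is the identity on $\K$, vanishes on $\K^\circ$ and is positively homogeneous. This gives (i), (ii) and (vi).

We prove (iii) and (iv) together. Put $v=v(z)$, and let $\bar G=\bar G(z)$ in case (iii) and $\bar G=\cI$ in case (iv). The increments
$$
\Delta=\Pi_\K(z+d)-\Pi_\K(z),\qquad \nu=\mu(z+d)-\mu(z)
$$
are $O(\|d\|)$. Subtracting (\ref{eq:kkt}) at $z$ from (\ref{eq:kkt}) at $z+d$ gives
$$
d=\Delta+\mu(z)\big(v(z+d)-v\big)+\nu\,v(z+d)=\bar G\Delta+\nu v+o(\|d\|).
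$$
The last step uses the continuity of $v(\cdot)$, together with the differentiability of $\nabla N$ at $X(z)$ in case (iii) and $\mu(z)=0$ in case (iv). With $w=\bar G^{-1}v$, this reads
\begin{equation}\label{eq:inc}
\Delta=\bar G^{-1}d-\nu w+o(\|d\|).
\end{equation}
Since $\phi(\Pi_\K(z))=0$, we have $\phi(\Pi_\K(z+d))=\ip v\Delta+o(\|d\|)$. Pairing (\ref{eq:inc}) with $v$ therefore gives
\begin{equation}\label{eq:scalar}
\nu\ip vw+\phi(\Pi_\K(z+d))=\ip wd+o(\|d\|),\qquad\text{where }\ip vw>0.
\end{equation}
In case (iii), $z+d\in\cD$ for small $d$, so the second term on the left vanishes and $\nu\ip vw=\ip wd+o(\|d\|)$. In case (iv), $w=v$ and $\nu=\mu(z+d)$. By (\ref{eq:kkt}), the first term is then the positive part of the left side, so $\nu\|v\|^2=[\ip vd]_++o(\|d\|)$. Substituting $\nu$ into (\ref{eq:inc}) proves both formulas.

For (v), identity (\ref{eq:dual}) gives $\Pi_\K'(z;d)=d+\Pi_{\K_*}'(-z;-d)$, with the same remainder. Apply (iv) to $\K_*$ at $-z$ and use $\nabla N_*(-A)=-\nabla N_*(A)$.
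\end{proof}

\subsection{B-subdifferential of $\Pi_\K$}

The set $\partial_B\Pi_\K(z)$ consists of the limits of ${\rm D}\Pi_\K(z_k)$ along points of differentiability $z_k\to z$. With $v=v(z)$, $\bar G=\bar G(z)$ and $v^*=\ip v\cdot$, formula (\ref{eq:ext}) says that
\begin{equation}\label{eq:jac}
{\rm D}\Pi_\K(z)=\bar G^{-1}-\frac{\bar G^{-1}vv^*\bar G^{-1}}{v^*\bar G^{-1}v},\qquad z\in\cD.
\end{equation}
The smoothness hypothesis of \cite[Theorem 3.2]{ZZZ} is incomplete as printed (``twice symmetric gauge function''). If it means twice continuously differentiable, the next theorem contains that result. Twice differentiability alone is not enough, by Proposition \ref{prop:nec} and Remark \ref{rem:ex}.

\begin{theorem}\label{thm:B}
Assume that $\psi$ is twice differentiable in {\rm(iii), (iv)} and {\rm(vi)}, and that $\psi_*$ is twice differentiable in {\rm(v)}.
\begin{itemize}
\item[{\rm(i)}] For $z\in\inte\K$, $\partial_B\Pi_\K(z)=\{\cI\}$.
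\item[{\rm(ii)}] For $z\in\inte\K^\circ$, $\partial_B\Pi_\K(z)=\{0\}$.
\item[{\rm(iii)}] For $z\in\cD$, with $\nabla^2\psi$ continuous at $u(z)$, $\partial_B\Pi_\K(z)=\{{\rm D}\Pi_\K(z)\}$.
\item[{\rm(iv)}] For $z\in\bdry\K\setminus\{0\}$, with $\nabla^2\psi$ bounded near $\lambda(A)$,
$$
\partial_B\Pi_\K(z)=\{\cI,\ \cI-vv^*/\|v\|^2\},\qquad v=(\nabla N(A),-1).
$$
\item[{\rm(v)}] For $z\in\bdry\K^\circ\setminus\{0\}$, with $\nabla^2\psi_*$ bounded near $\lambda(A)$,
$$
\partial_B\Pi_\K(z)=\{0,\ nn^*/\|n\|^2\},\qquad n=(\nabla N_*(A),1).
$$
\item[{\rm(vi)}] $\partial_B\Pi_\K(0)$ consists of $0$, $\cI$ and all limits of the operators {\rm(\ref{eq:jac})} along sequences in $\cD$ tending to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $C$ be $\K$ or $\K^\circ$, and let $y\in\bdry C$. A derivative of $\Pi_C$ at $y$ would fix every vector of $C-y$, and these span $\cH$. It would also annihilate a nonzero normal vector, which is impossible. Since $\Pi_\K+\Pi_{\K^\circ}=\cI$, the map $\Pi_\K$ is differentiable at no point of either boundary. So for twice differentiable $\psi$, it is differentiable exactly on $\inte\K$, $\inte\K^\circ$ and $\cD$, with derivatives $\cI$, $0$ and (\ref{eq:jac}). This gives (vi). Assertions (i) and (ii) are immediate, and (iii) follows from (\ref{eq:jac}) and Lemma \ref{lem:cont}.

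In case (iv), $z\notin\K^\circ$, and the points $(A,s\pm\varepsilon)$ approach $z$ from $\inte\K$ and from $\cD$. As $z'\to z$ in $\cD$, we have $v(z')\to v$ and $\mu(z')\to0$, while $\nabla^2N(X(z'))$ stays bounded by Lemma \ref{lem:cont}. Hence $\bar G(z')\to\cI$ and ${\rm D}\Pi_\K(z')\to\cI-vv^*/\|v\|^2$. Finally, (\ref{eq:dual}) gives $\partial_B\Pi_\K(z)=\cI-\partial_B\Pi_{\K_*}(-z)$, which reduces (v) to (iv).
\end{proof}

\begin{proposition}\label{prop:nec}
In each of {\rm(iii)--(v)} of Theorem \ref{thm:B}, the continuity or boundedness condition is necessary for the stated formula.
\end{proposition}

\begin{proof}
By duality it suffices to treat (iii) and (iv), where we put $u=u(z)$ and $u=\lambda(A)$ respectively. The operators listed there have kernels in $\R v(z)$, so none annihilates a vector $(H,0)\ne0$. Given $u^k\to u$ and $0<\mu_k\to\mu(z)$, set
$$
X_k=P\Diag(u^k)P^T,\qquad z_k=(X_k,N(X_k))+\mu_k(\nabla N(X_k),-1).
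$$
Then $X(z_k)=X_k$, $\mu(z_k)=\mu_k$, $z_k\in\cD$ and $z_k\to z$. Along a subsequence, ${\rm D}\Pi_\K(z_k)\to V\in\partial_B\Pi_\K(z)$.

Suppose that $\nabla^2\psi$ is unbounded near $u$. By (\ref{eq:hess}) we can choose $u^k$ so that $\nabla^2N(X_k)$ has an eigenvalue $\sigma_k\to\infty$, with unit eigenvectors $H_k\to H$. Take $\mu_k=\mu(z)+\sigma_k^{-1/2}$. Then $G(z_k)^{-1}H_k\to0$, so $V(H,0)=0$ by (\ref{eq:ext}). Thus $V$ is not one of the listed operators.

Suppose instead that $z\in\cD$ and that $\nabla^2\psi$ is bounded near $u$ but discontinuous at $u$. Take $\mu_k=\mu(z)$. By Lemma \ref{lem:cont} and (\ref{eq:hess}), we can choose $u^k$ so that $G(z_k)\to G'\ne G(z)$. At each point of $\cD$, (\ref{eq:jac}) shows that ${\rm D}\Pi_\K\,\bar G$ fixes every vector orthogonal to $v$. Apply this at $z_k$ to $(H,\ip{\nabla N(X_k)}H)$ and pass to the limit. With $t=\ip{\nabla N(X(z))}H$, we get
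$$
V(G'H,t)=(H,t)={\rm D}\Pi_\K(z)(G(z)H,t)\qquad\text{for all }H\in\mathbb S^m.
$$
If $V={\rm D}\Pi_\K(z)$, this operator annihilates $((G'-G(z))H,0)$ for all $H$, a contradiction.
\end{proof}

\begin{remark}\label{rem:ex}
{\rm These conditions can fail. Let $\rho\ge0$ vanish on $\R$ except for triangular spikes of height $k$ and base $8^{-k}$ centered at $\pm2^{-k}$, $k\ge1$. Since $\int_0^t\rho=o(|t|)$, there is an even, everywhere twice differentiable function with second derivative $\rho$. Multiply it by a nonnegative even smooth cutoff that equals $1$ near $0$ and is supported in $(-\pi/4,\pi/4)$. Extend the product with period $\pi/2$ and add a large constant. The result $\omega$ satisfies $\omega>0$ and $\omega+\omega''>0$.

The Hessian of $\psi(r\cos\theta,r\sin\theta)=r\omega(\theta)$ has radial eigenvalue $0$ and tangential eigenvalue $(\omega+\omega'')/r$. So $\psi$ is a twice differentiable symmetric gauge function on $\R^2$ whose Hessian is unbounded near $(1,0)$. Its unit ball is strictly convex, so $\psi_*$ is differentiable, and exchanging $\psi$ with $\psi_*$ gives an example for (v).}
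\end{remark}

\section{Calculating $G(z)^{-1}$ and the Schatten $p$-norm Case}

Under the hypotheses of Theorem \ref{thm:dir}(iii), put $u=u(z)$, $\mu=\mu(z)$ and $M=I_m+\mu\nabla^2\psi(u)$. By (\ref{eq:hess}), in the basis $P$ the operator $G(z)$ applies $M$ to the diagonal and multiplies each other entry by $1+\mu\cA_{ij}(u)\ge1$. Let ${\cal B}$ have zero diagonal and off-diagonal entries $(1+\mu\cA_{ij}(u))^{-1}$. We recover the formulas of \cite[Section 4]{ZZZ}:
\begin{gather*}
G(z)^{-1}H=P\big[\Diag(M^{-1}\diag(P^THP))+{\cal B}\circ(P^THP)\big]P^T,\\
G(z)^{-1}Y=P\Diag(M^{-1}\nabla\psi(u))P^T,\qquad
\ip Y{G(z)^{-1}Y}=\nabla\psi(u)^TM^{-1}\nabla\psi(u).
\end{gather*}

Now let $\psi$ be the $l_p$ norm with $1<p<\infty$. Both $\psi$ and $\psi_*$ are differentiable, so Theorem \ref{thm:dir} covers every point outside $\cD$. The weaker hypotheses in (iv) and (v) matter here: for $p\ne2$ and $m\ge2$, only one of the two norms is twice differentiable. On $\cD$, case (iii) applies directly when $p\ge2$. When $p<2$ it applies to $\K_*$ at $-z$, and (\ref{eq:dual}) gives ${\rm D}\Pi_\K(z)=\cI-{\rm D}\Pi_{\K_*}(-z)$.

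\section{Conclusion}

The directional derivative of $\Pi_\K$ follows from the exact decomposition (\ref{eq:chart}) and the scalar equation (\ref{eq:scalar}). Second derivatives are needed only in the region $\cD$, and there only at the single point $u(z)$. The B-subdifferential also depends on the Hessian at nearby points, and Proposition \ref{prop:nec} shows that the continuity and boundedness conditions of Theorem \ref{thm:B} are exactly the ones required.

\begin{thebibliography}{99}
\bibitem{Ball} J. M. Ball, Differentiability properties of symmetric and isotropic functions, Duke Math. J. 51 (1984), 699--728.
\bibitem{Bickel} K. Bickel, Differentiating matrix functions, arXiv:1104.0336, 2011.
\bibitem{CB} D. Cederberg and S. Boyd, Projections onto spectral matrix cones, arXiv:2511.01089, 2025.
\bibitem{Ding} C. Ding, Variational analysis of the Ky Fan $k$-norm, Set-Valued Var. Anal. 25 (2017), 265--296.
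\bibitem{DSW} C. Ding, E. Sarabi and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357, 2026.
\bibitem{DSST} C. Ding, D. Sun, J. Sun and K.-C. Toh, Spectral operators of matrices, Math. Program. 168 (2018), 509--531.
\bibitem{DST} C. Ding, D. Sun and K.-C. Toh, An introduction to a class of matrix cone programming, Math. Program. 144 (2014), 141--179.
\bibitem{DK} D. Drusvyatskiy and C. Kempton, Variational analysis of spectral functions simplified, arXiv:1506.05170, 2015.
\bibitem{FP} S. Fitzpatrick and R. R. Phelps, Differentiability of the metric projection in Hilbert space, Trans. Amer. Math. Soc. 270 (1982), 483--501.
\bibitem{Holmes} R. B. Holmes, Smoothness of certain metric projections on Hilbert space, Trans. Amer. Math. Soc. 184 (1973), 87--100.
\bibitem{Lewis} A. S. Lewis, Derivatives of spectral functions, Math. Oper. Res. 21 (1996), 576--588.
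\bibitem{LS} A. S. Lewis and H. S. Sendov, Twice differentiable spectral functions, SIAM J. Matrix Anal. Appl. 23 (2001), 368--386.
\bibitem{Noll} D. Noll, Directional differentiability of the metric projection in Hilbert space, Pacific J. Math. 170 (1995), 567--592.
\bibitem{Rock} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{Sch} J. Scheuer, Isotropic functions revisited, arXiv:1703.03321, 2017.
\bibitem{Sil} M. \v Silhav\'y, Differentiability properties of isotropic functions, Duke Math. J. 104 (2000), 367--373.
\bibitem{Zar} E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 237--424.
\bibitem{ZZZ} Y. Zhang, J. Zhang and L. Zhang, Variational analysis of the orthogonally invariant norm cone of symmetric matrices, arXiv:2302.05560, 2023.
\end{thebibliography}

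\end{document}
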